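\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{applem}{Lemma}[section]
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\Rv}{\mathsf{R}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\Gs}{\Gamma_{\mathrm{sep}}}
\newcommand{\Ga}{\Gamma_{\mathrm{all}}}

\title{The Optimal Performance of Column-Wise Partitioned\\ Inference with Arbitrary Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the columns of a measurement matrix are divided among processors, message passing replaces the joint problem by separate problems in which each processor treats the others as memoryless noise. For i.i.d.\ Gaussian matrices, state evolution (SE) justifies this replacement. We prove that it also describes the optimal centralized estimator, for essentially arbitrary blocks. The only randomness needed is an independent shuffle of the rows of each block. The matrices may be dense and deterministic, the signal may have any joint law, and the blocks may be combined by any memoryless channel. We show that the mutual information per measurement is asymptotically the minimum of a potential over the fixed points of an SE that involves only the separate problems. The one hypothesis is that the separate problems are information stable, and this can always be arranged by conditioning on $O(\log n)$ bits. For linear models we also identify the minimum mean square error. The proof uses no sparsity, convexity, linearity or channel symmetry. It moves the measurements gradually from the fusion center into the blocks and shows that the minimum of the potential stays constant.
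\end{abstract}

\section{Introduction}

Consider estimating $x=(x_1,\dots,x_P)\in\mathbb{R}^N$ from $n$ measurements
\begin{equation}\label{eq:lin}
y=\sum_{p=1}^P A_px_p+w,
\end{equation}
where Processor $p$ holds the block of columns $A_p$. Ma {\em et al.}~\cite{MLB} adapted approximate message passing (AMP)~\cite{DMM} to this setting. Their state evolution (SE) says that each processor behaves as if it were alone, with the other processors contributing independent noise. Two questions remain. Their benchmark is centralized AMP, so one would like to know how the SE relates to the \emph{best} centralized estimator. Their analysis also needs an i.i.d.\ Gaussian matrix and an i.i.d.\ signal, whereas a block of real features has internal structure.

Exact results on optimal estimation have mostly been tied to particular ensembles. Guo and Verd\'u~\cite{GV} predicted the mutual information and a decoupling principle for i.i.d.\ matrices. Reeves and Pfister~\cite{RP} and Barbier {\em et al.}~\cite{BKMMZ} gave proofs of the mutual information formula. Reeves~\cite{Reeves} proposed that large modules joined by random rotations can be analyzed through their individual information curves. Au {\em et al.}~\cite{Au} showed that independently permuted matrices are asymptotically free over the diagonal, which is the relevant spectral statement when $x$ is Gaussian. For sparse graphs, Giurgiu {\em et al.}~\cite{GMU} and Coja-Oghlan {\em et al.}~\cite{CKPZ} proved replica formulas under evenness or convexity conditions. Without such conditions, Dominguez and Mourrat~\cite{DM} showed for the two-community block model that the limit, if it exists, is the value of a potential at some fixed point. They left open which fixed point it is.

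We solve the problem for arbitrary blocks, assuming that the rows of different blocks are matched at random. That is, $A_p=\Pi_pM_p$, where $M_p$ is any matrix and the $\Pi_p$ are independent uniform permutation matrices. This holds automatically when the samples are i.i.d.\ and the processors hold independent groups of features, whatever the dependence within a group. We show that ({\em i}) the mutual information is the minimum of a potential over the fixed points of a multiprocessor SE, ({\em ii}) this minimum is a Lipschitz function of the information curves of the separate problems, and ({\em iii}) in the linear model, the centralized error on $x_p$ is that of a single processor facing a suitable memoryless channel. Results ({\em i}) and ({\em ii}) allow nonlinear blocks, dependent signals, and any channel in place of the noisy sum in \eqref{eq:lin}.

Several ingredients have earlier sources. Our SE is density evolution~\cite{RU} with whole blocks as nodes. The decrease of a potential along monotone orbits comes from the study of spatial coupling~\cite{KYMP}. Removing correlations by revealing a few symbols is due to Montanari~\cite{Mon}, and Lemma~\ref{lem:dec} is a relative of the multioverlap concentration of Barbier and Panchenko~\cite{BP}. Our interpolation plays the role that the convex selection principle of Chen {\em et al.}~\cite{CMX} plays for Gaussian channels. The convexity behind that principle fails for general channels~\cite{KM}, and we use only the degradation order. The new steps are to interpolate the variational problem itself, and to use ({\em ii}) to deduce concentration for the joint problem from concentration for the separate ones.

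Section~\ref{sec:model} defines the model and the SE and states the results. Section~\ref{sec:proof} proves the general theorems from a decoupling lemma, which is proved in Section~\ref{sec:dec}. Section~\ref{sec:linear} treats the linear model. The appendix contains two concentration lemmas.

\section{Column-Wise Partitioning and State Evolution}\label{sec:model}

\subsection{Review of the Gaussian Case}

Let $A_p\in\mathbb{R}^{n\times N_p}$ have i.i.d.\ $\mc N(0,1/n)$ entries and let the noise variance be $\sigma_W^2$. For a denoiser $f$, a signal entry $X$ and a standard normal $Z$, the fixed points of the SE in \cite{MLB} satisfy
\begin{equation}\label{eq:gauss}
\tau_p^2=\Big(\sigma_W^2+\sum_{q\ne p}\sigma_q^2\Big)+\sigma_p^2,\qquad
\sigma_p^2=\frac{N_p}{n}\,\E\big[(f(X+\tau_pZ)-X)^2\big].
\end{equation}
These equations combine two maps. The first turns the uncertainties $\sigma_q^2$ of the other processors into a channel for Processor $p$, whose noise variance is the term in parentheses. The second turns that channel into the uncertainty $\sigma_p^2$ of Processor $p$ about an entry of $A_px_p$. We now define both maps in general.

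\subsection{Arbitrary Blocks}

Fix $P$ and a finite alphabet $\Sigma$. Real entries are handled by quantization in Theorem~\ref{thm:lin}. Logarithms are natural, and $c=P\log|\Sigma|$.

A \emph{source} of length $n$ is a random pair $(\Theta,v)$ with any joint law, where $v=(v_1,\dots,v_P)\in(\Sigma^n)^P$ and $\Theta$ is side information. In \eqref{eq:lin}, $v_p$ stands for $M_px_p$. Let $\pi_1,\dots,\pi_P$ be uniform permutations of $\{1,\dots,n\}$, independent of each other and of the source, and set
\[
u_{p,i}=v_{p,\pi_p(i)},\qquad u^i=(u_{1,i},\dots,u_{P,i}),\qquad D=(\Theta,\pi_1,\dots,\pi_P).
\]
Let $\rho_p$ be the law of $u_{p,1}$. Each row $u^i$ passes independently through a channel $K$ with input alphabet $\Sigma^P$, giving $y_i$. Side information and channel outputs take values in standard Borel spaces. The estimator knows $D$ and $y$. The information density and the normalized mutual information are
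\[
\imath_K=\log\frac{\Pr(u\mid D,y)}{\Pr(u\mid D)},\qquad F(K)=\frac1n\E\,\imath_K=\frac1nI(u;y\mid D).
\]

A \emph{product channel} $W=W_1\otimes\dots\otimes W_P$ sends every symbol of $v_p$ through $W_p$ on its own, so the permutations play no role. We call these the \emph{separate problems}. When the blocks are independent given $\Theta$, $F(W)$ is a sum of $P$ single-processor mutual informations.

A \emph{state} is a tuple $\nu=(\nu_1,\dots,\nu_P)$, where $\nu_p$ is the law of a random distribution $\mu_p$ on $\Sigma$ with mean $\rho_p$. It takes the place of the variances $\sigma_p^2$. Writing $I(\mu,K)$ for the mutual information of $K$ under the input law $\mu$, we put
\[
\pr{\nu}{K}=\E\,I(\mu_1\otimes\dots\otimes\mu_P,K),\qquad \mu_p\sim\nu_p\text{ independent},
\]
and we abbreviate $\pr\nu K-\pr\nu W$ to $\pr{\nu}{K-W}$. The two maps are as follows.
\begin{itemize}
\item \emph{At the fusion center.} On input $a_p\in\Sigma$, the channel $W_p(\nu)$ draws $\mu_q\sim\nu_q$ and $a_q\sim\mu_q$ independently for $q\ne p$. It passes $(a_1,\dots,a_P)$ through $K$ and outputs the result together with $(\mu_q)_{q\ne p}$. Let $W(\nu)=\bigotimes_pW_p(\nu)$.
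\item \emph{At the processors.} For a product channel $W$, let $T_p(W)$ be the law of the posterior distribution of $u_{p,1}$ given $D$ and the outputs of all symbols other than $u_{p,1}$. Let $T(W)=(T_p(W))_p$.
\end{itemize}
The SE is the recursion $\nu\mapsto T(W(\nu))$. Its potential and its value are
\begin{equation}\label{eq:V}
\Psi(\nu)=F(W(\nu))+\pr{\nu}{K-W(\nu)},\qquad V(K)=\min\{\Psi(\nu):\nu=T(W(\nu))\}.
\end{equation}
Lemma~\ref{lem:descent} shows that the minimum exists. The source enters \eqref{eq:V} only through the separate problems.

\subsection{Performance Guarantee}

Let $\hat\rho_p$ be the empirical distribution of the entries of $v_p$, and define
\begin{equation}\label{eq:Gamma}
\Gs=\sum_p\E\|\hat\rho_p-\rho_p\|_1+\sup_{W\text{ product}}\E\Big|\frac{\imath_W}{n}-F(W)\Big|.
\end{equation}
A sequence of sources with $n\to\infty$ is \emph{stable} if $\Gs\to0$. This is information stability~\cite{Pinsker} of the separate problems, together with concentration of the symbol frequencies. By Lemma~\ref{lem:net}, it suffices to check the last term for each fixed $W$ with finitely many outputs and positive transition probabilities.

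\begin{thm}\label{thm:main}
For every stable sequence of sources,
\[
\sup_K\ \E\Big|\frac{\imath_K}{n}-V(K)\Big|\longrightarrow0,
\]
where the supremum is over all channels on $\Sigma^P$. In particular, $\sup_K|F(K)-V(K)|\to0$.
\end{thm}

The hypothesis can be removed by conditioning. A \emph{label} is a function $\xi$ of $(\Theta,v)$ with at most $n$ values. A superscript $\xi$ refers to the source conditioned on the value of $\xi$.

\begin{cor}\label{cor:all}
There is a sequence $\e_n\to0$, depending only on $P$ and $|\Sigma|$, with the following property. Every source of length $n$ has a label $\xi$, defined from the symbol frequencies and the separate problems alone, such that $|F(K)-\E V^\xi(K)|\le\e_n$ for all $K$.
\end{cor}

The set of fixed points can change abruptly when the source is perturbed. The value cannot.

\begin{thm}\label{thm:lip}
For any two sources, possibly of different lengths, and every $K$,
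\[
|V(K)-V'(K)|\le d:=\sup_{W\text{ product}}|F(W)-F'(W)|+c\sum_p\|\rho_p-\rho_p'\|_1.
\]
\end{thm}

We return to \eqref{eq:lin} with $A_p=\Pi_pM_p$ and $w\sim\mc N(0,\sigma_W^2\mathsf I)$, $\sigma_W>0$. Let $1/\Delta$ be a positive integer and $\Sigma=\Delta\mathbb{Z}\cap[-1/\Delta,1/\Delta]$. Let $v_{p,j}$ be $\Delta\lfloor [M_px_p]_j/\Delta+\omega_{p,j}\rfloor$ clipped to $\Sigma$, where the dithers $\omega_{p,j}$ are i.i.d.\ uniform on $[0,1]$. Let $K$ output the sum of its inputs plus $\mc N(0,\sigma_W^2)$ noise. Fix a processor $p$ and take $\Theta=(\omega,s^\lambda)$, where $s^\lambda=\sqrt\lambda\,x_p+z$ and $z$ is standard normal. The original problem is $\lambda=0$.

Let $V_\lambda$ be the value \eqref{eq:V} for this source, let $\nu$ be any minimizing fixed point, and let $Z_p$ be the output of $W_p(\nu)$ on the entries of $v_p$. The centralized and single-processor minimum mean square errors are
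\[
m(\lambda)=\tfrac1n\,\mathrm{mmse}(x_p\mid A,y,s^\lambda),\qquad
m_{\mathrm{loc}}(\lambda)=\tfrac1n\,\mathrm{mmse}(x_p\mid \omega,Z_p,s^\lambda).
\]

\begin{thm}\label{thm:lin}
Let the $M_q$ be deterministic with operator norms at most $C$, let $N\le Cn$, and let the entries of $x$ be independent and bounded by $C$. There is $\e(\Delta)$, depending only on $\Delta,C,P,\sigma_W$ and tending to $0$ with $\Delta$, such that as $n\to\infty$,
\begin{align}
\Big|\tfrac1nI(x;y\mid A,s^\lambda)-V_\lambda\Big|&\le\e(\Delta)+o(1)&&\text{for }\lambda\ge0,\label{eq:linMI}\\
m(\lambda+\eta)-\frac{4\e(\Delta)}\eta-o(1)\le m_{\mathrm{loc}}(\lambda)&\le m(\lambda-\eta)+\frac{4\e(\Delta)}\eta+o(1)&&\text{for }0<\eta\le\lambda.\label{eq:linMSE}
\end{align}
If the matrices and the law of $x$ are arbitrary, subject only to $\E\|M_qx_q\|^2\le Cn$, then \eqref{eq:linMI} holds with $\E V_\lambda^\xi$ in place of $V_\lambda$.
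\end{thm}

Thus the two errors agree in the limit of fine quantization, except where $m$ has an asymptotic jump.

\medskip
{\em Remark 1: The SE contains the centralized optimum.} The SE is monotone (Section~\ref{sec:proof}), so from the uninformative state $\nu_p=\delta_{\rho_p}$ it increases to its least fixed point. This is the analog of the state reached by the algorithm in \cite{MLB}. The optimal estimator is described instead by the fixed point of least potential, and the two coincide when the fixed point is unique. We make no claim here about algorithms for general blocks. The formula is also only as explicit as the separate problems are, which the case $P=1$ shows to be unavoidable.

\medskip
{\em Remark 2: Without stability, the label is needed.} Let $v_1$ repeat one fair bit $n$ times, and let $v_2$ consist of $n/2$ further fair bits, each written twice. Let $K$ output $u_{2,i}$ if $u_{1,i}=1$ and an erasure otherwise. Then $F(K)\to\frac14\log2$. The SE gives Processor~2 an erasure channel with erasure probability $\frac12$, so $V(K)\to\frac38\log2$.

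\medskip
{\em Remark 3: Blocks that behave alike separately behave alike jointly.} This follows from Theorems~\ref{thm:main} and~\ref{thm:lip}, and it yields closed forms. For example, let the $v_p$ be independent and uniform on constant-composition codebooks, linear or not, with limiting rates $r_p$ and compositions $\rho_p$. Suppose that the mutual information per symbol of each codebook tends to $\min\{r_p,I(\rho_p,W_p)\}$ on every single-user channel $W_p$. The expected excess of the normalized information density over either term is $o(1)$, so the source is stable. Random codebooks have the same single-user limits. For them, the standard random-coding calculation gives
\[
F(K)\to\min_{S\subseteq\{1,\dots,P\}}\Big[\sum_{p\in S}r_p+I(U_{S^c};Y\mid U_S)\Big],
\]
where the $U_p\sim\rho_p$ are independent and $Y$ is the output of $K$. The given codebooks therefore have this limit too, on every multiple-access channel.

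\medskip
{\em Remark 4: Sparse models are a special case.} Suppose that $v$ is a concatenation of i.i.d.\ pieces of fixed length. Then the source is stable by bounded differences, and $V(K)$ does not depend on $n$. In this case Theorem~\ref{thm:main} selects the fixed point in the Bethe formula for a random factor graph, with no convexity condition on $K$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:lip}}\label{sec:proof}

\subsection{Proof Notations}

A convex combination of channels denotes the channel that picks one of them at random, independently at each use, and reports its choice along with the output. The useless channel is $\emptyset$ and the noiseless channel is $\Rv$. We write $K\preceq K'$ if $K$ is a degraded version of $K'$, and $\|K-K'\|=\sup_\mu|I(\mu,K)-I(\mu,K')|$.

For laws of random distributions, $\Lambda\preceq\Lambda'$ means that $\int\phi\,d\Lambda\le\int\phi\,d\Lambda'$ for all continuous convex $\phi$. By Jensen's inequality, observing more raises the law of a posterior in this order. Product channels and states are ordered componentwise. Two objects are \emph{comparable} if one precedes the other. We put $\pr\Lambda K=\int I(\mu,K)\,d\Lambda(\mu)$ and extend this pairing bilinearly. For a product channel, $\pr\nu W=\sum_p\pr{\nu_p}{W_p}$. We use four facts.

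\medskip
\textbf{(a) Sign of the pairing.} Let $K\preceq K'$ have input $U\sim\mu$ and outputs $Y,Y'$. Then $I(\mu,K')-I(\mu,K)=I(U;Y'\mid Y)$. This is concave in $\mu$, because $I(U;Y'\mid Y)\ge I(U;Y'\mid Y,J)$ for every Markov chain $J\to U\to Y'\to Y$. Hence, on any input alphabet,
\begin{equation}\label{eq:sign}
\pr{\Lambda'-\Lambda}{K'-K}\le0\qquad\text{if }\Lambda\preceq\Lambda'\text{ and }K\preceq K'.
\end{equation}
The left side is unchanged if the primed and unprimed objects are exchanged.

\medskip
\textbf{(b) Derivative of $F$.} Let $\Lambda(K)$ be the law of the posterior of the row $u^1$ given $D,y_2,\dots,y_n$. It is monotone in $K$. Let $K_s=(1-s)K+sK'$. If each row has its own parameter $s$, the mutual information is affine in each parameter. The chain rule and the exchangeability of the rows then give
\[
\frac{d}{ds}F(K_s)=\pr{\Lambda(K_s)}{K'-K}.
\]
Consequently $|F(K)-F(K')|\le\|K-K'\|$, and by \eqref{eq:sign},
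\begin{equation}\label{eq:tangent}
F(K')\le F(K)+\pr{\Lambda(K)}{K'-K}\qquad\text{if $K$ and $K'$ are comparable.}
\end{equation}

\medskip
\textbf{(c) The fusion map.} If $\nu_q\preceq\nu_q'$, then Strassen's theorem~\cite{Strassen} couples $\mu_q\sim\nu_q$ and $\mu_q'\sim\nu_q'$ so that $\E[\mu_q'\mid\mu_q]=\mu_q$. Drawing $\mu_q$ given $\mu_q'$ simulates $W_p(\nu)$ from $W_p(\nu')$. So $W(\nu)$ is monotone in $\nu$.

Now fix $\mu_p$ and average over $\mu_q\sim\nu_q$, $q\ne p$. The chain rule gives
\begin{equation}\label{eq:chain}
\E\,I(\mu_1\otimes\dots\otimes\mu_P,K)=I(\mu_p,W_p(\nu))+\ell_p(\mu_p).
\end{equation}
Here $\ell_p$ is the information about the other inputs given the $p$th input. It is a linear function of $\mu_p$ with values in $[0,c]$. Let $\nu'$ be comparable with $\nu$, and replace the components of $\nu$ by those of $\nu'$ one at a time. Since $\nu_p$ and $\nu_p'$ have the same mean, the $p$th replacement changes $\pr\cdot K$ by $\pr{\nu_p'-\nu_p}{W_p(\bar\nu)}$, where $\bar\nu$ lies between $\nu$ and $\nu'$. By \eqref{eq:sign} this is at most $\pr{\nu_p'-\nu_p}{W_p(\nu)}$. Summing over $p$,
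\begin{equation}\label{eq:fusion}
\pr{\nu'}{K-W(\nu)}\le\pr{\nu}{K-W(\nu)}\qquad\text{if $\nu$ and $\nu'$ are comparable.}
\end{equation}

\medskip
\textbf{(d) Continuity.} Let $h_2$ be the binary entropy. If $\mu=(1-\theta)\mu'+\theta\mu''$, then
\[
0\le I(\mu,K)-(1-\theta)I(\mu',K)\le\theta c+h_2(\theta).
\]
So the functions $I(\cdot,K)$ are equicontinuous, and they form a totally bounded set in the supremum norm.

States form a compact set in the weak topology. At fixed $n$, all the posterior laws and mutual informations that we build from $W(\nu)$ are continuous in $\nu$. Indeed, a channel is determined up to equivalence by the law of its normalized likelihood vector under a uniform input. Bayes' rule expresses these quantities as integrals, against products of such laws, of functions of the form (likelihood)$\times\phi$(posterior) with $\phi$ continuous. These functions are bounded and continuous when set to zero where the likelihood vanishes.

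\subsection{Descent Lemma}

Fix $K$, and with it the map $W(\nu)$. A \emph{system} $(\Phi,T,\beta)$ consists of a number $\beta\ge0$ and two maps on product channels. The map $\Phi$ is real-valued, and $T$ is a monotone map into the states with some fixed means. We require that $\Phi(W(\nu))$ and $T(W(\nu))$ be continuous in $\nu$, and that
\begin{equation}\label{eq:system}
\Phi(W')\le\Phi(W)+\beta\pr{T(W)}{W'-W}\qquad\text{if $W$ and $W'$ are comparable.}
\end{equation}
The potential of the system is $\Psi(\nu)=\Phi(W(\nu))+\beta\pr{\nu}{K-W(\nu)}$. Its value $V$ is the minimum of $\Psi$ over the solutions of $\nu=T(W(\nu))$.

\begin{lem}\label{lem:system}
Fix a source, $\beta\in[0,1]$ and a channel $G_0$ on $\Sigma^P$. Put $G[W]=\beta W+(1-\beta)G_0$ and $\Phi(W)=F(G[W])$. Let $T_p(W)$ be the law of the posterior of $u_{p,1}$ given $D$, the outputs of $G[W]$ on rows $2,\dots,n$, and the outputs of $W_q$ on $u_{q,1}$ for $q\ne p$. Then $(\Phi,T,\beta)$ is a system. For $\beta=1$ it is the system in \eqref{eq:V}.
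\end{lem}

\begin{proof}
Monotonicity is clear, and continuity is (d). Let $W^s=\bigotimes_p((1-s)W_p+sW_p')$. We differentiate as in (b), now with one parameter for each symbol. That parameter matters only when the row of the symbol uses $W^s$, which has probability $\beta$. Hence $\frac{d}{ds}\Phi(W^s)=\beta\pr{T(W^s)}{W'-W}$, and \eqref{eq:sign} gives \eqref{eq:system}.
\end{proof}

\begin{lem}\label{lem:descent}
Every system has a minimizing fixed point. If $T(W(\nu))$ is comparable with $\nu$, then $V\le\Psi(\nu)$. In particular, if two systems satisfy $T(W)\preceq\tilde T(W)$ for all $W$, then $|V-\tilde V|\le\sup_\nu|\Psi(\nu)-\tilde\Psi(\nu)|$.
\end{lem}

\begin{proof}
Put $W=W(\nu)$, $\nu'=T(W)$ and $W'=W(\nu')$. If $\nu'$ is comparable with $\nu$, then $W'$ is comparable with $W$, and
\[
\Psi(\nu')=\Phi(W')+\beta\pr{\nu'}{K-W'}\overset{(i)}{\le}\Phi(W)+\beta\pr{\nu'}{K-W}\overset{(ii)}{\le}\Psi(\nu),
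\]
where $(i)$ is \eqref{eq:system} and $(ii)$ is \eqref{eq:fusion}. The orbit of $\nu$ is monotone, so $\Psi$ does not increase along it. The orbit converges weakly, because the integrals of continuous convex functions converge and differences of such functions are dense. By continuity, the limit is a fixed point with potential at most $\Psi(\nu)$.

Starting from the uninformative state shows that fixed points exist. They form a compact set, so the minimum is attained. For the last claim, apply the second claim in each system to a minimizer of the other.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}

Changing the source is not a monotone operation. We make it monotone by simultaneously revealing or erasing a few symbols.

For $\tau\in[0,1]$, let $F_\tau=(1-\tau)F+\tau F'$ and $T_\tau=(1-\tau)T+\tau T'$, the latter being a componentwise mixture of measures. Since \eqref{eq:system} is linear, $(F_\tau,T_\tau,1)$ is a system. Fix $a\in(0,1)$ and put $\beta=1-a$. For $h\in[0,a]$, define
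\[
W^{(h)}=\bigotimes_p\big(\beta W_p+h\Rv+(a-h)\emptyset\big).
\]
The maps $W\mapsto F_\tau(W^{(h)})$ and $W\mapsto T_\tau(W^{(h)})$ form a system with weight $\beta$. Call its value $V(\tau,h)$. By the last claim of Lemma~\ref{lem:descent}, it is $c$-Lipschitz in $h$. Comparing the case $h=0$ with the unperturbed systems gives
\begin{equation}\label{eq:ends1}
|V(0,h)-V(K)|\le3ac,\qquad|V(1,h)-V'(K)|\le3ac.
\end{equation}

Let $0<h<a$, let $\nu$ be a minimizer at $(\tau,h)$, and put $W=W(\nu)$. For small $\e$ of either sign, set
\[
\tilde\nu=T_{\tau+\e}(W^{(h)}),\qquad\tilde W=W(\tilde\nu),\qquad\theta=P|\e|,\qquad h'=h\pm\theta.
\]
Each $\tilde\nu_q$ is within total variation distance $|\e|$ of $\nu_q$. We can therefore write $W_p=(1-\theta)X_0+\theta X_1$ and $\tilde W_p=(1-\theta)X_0+\theta X_2$ for some channels $X_0,X_1,X_2$. If $h'=h+\theta$, the $p$th factors of $\tilde W^{(h')}$ and $W^{(h)}$ differ by
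\[
\beta\theta(X_2-\emptyset)+\beta\theta(\Rv-X_1)+a\theta(\Rv-\emptyset),
\]
and each term replaces a channel by a better one. If $h'=h-\theta$, the same expression holds with $\Rv$ and $\emptyset$ exchanged, and each term replaces a channel by a worse one.

In both cases $\tilde W^{(h')}$ is comparable with $W^{(h)}$, so $T_{\tau+\e}(\tilde W^{(h')})$ is comparable with $\tilde\nu$. Thus
\begin{align*}
V(\tau+\e,h')&\overset{(i)}{\le}F_{\tau+\e}(\tilde W^{(h')})+\beta\pr{\tilde\nu}{K-\tilde W}\\
&\overset{(ii)}{\le}F_{\tau+\e}(W^{(h)})+(h'-h)\pr{\tilde\nu}{\Rv}+\beta\pr{\tilde\nu}{K-W}\\
&\overset{(iii)}{\le}V(\tau,h)+|\e|d+(h'-h)\pr{\nu}{\Rv}+O(\e^2),
\end{align*}
with a constant depending only on $P$ and $c$. Step $(i)$ is Lemma~\ref{lem:descent}, and step $(ii)$ is \eqref{eq:system} for $(F_{\tau+\e},T_{\tau+\e},1)$. For step $(iii)$, expand the multilinear expression $\pr{\tilde\nu}{K-W}$ around $\nu$. By \eqref{eq:chain}, its first-order term is $\e\sum_p(\ell_p(\rho_p')-\ell_p(\rho_p))$.

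This bound holds at every point, so $V$ is locally Lipschitz on $[0,1]\times(0,a)$. By Rademacher's theorem it is differentiable almost everywhere. At a point of differentiability, adding the bounds for the two choices of $h'$ gives $|\partial_\tau V|\le d$. Hence $|V(1,h)-V(0,h)|\le d$ for almost every $h$. Combine this with \eqref{eq:ends1} and let $a\to0$.\qed

\subsection{Main Decoupling Lemma}

Define $\Ga$ as in \eqref{eq:Gamma}, with the supremum taken over all channels on $\Sigma^P$. The next lemma concerns channels at which $F$ has no kink in the direction of revealing rows. It says that the posterior of a held-out row is then nearly a product of independent factors.

\begin{lem}\label{lem:dec}
Consider a sequence of sources and numbers $\eta=\eta_n\in(0,1)$ with $n\eta\to\infty$ and $\Ga/\eta\to0$. Let $G=(1-\eta)G_1+\eta\emptyset$ be a channel and $W$ a product channel, both of which may depend on $n$. Let $\nu_p$ be the law of the posterior of $u_{p,1}$ given $D$, the outputs of $G$ on rows $2,\dots,n$, and the outputs of $W_q$ on $u_{q,1}$ for $q\ne p$. Suppose that
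\begin{equation}\label{eq:delta}
\delta:=\pr{\Lambda(G)}{\Rv}-\frac{F(G+\eta(\Rv-\emptyset))-F(G)}{\eta}\longrightarrow0.
\end{equation}
Then $\sup_{K'}|\pr{\Lambda(G)}{K'}-\pr{\nu}{K'}|\to0$.
\end{lem}

Note that $\delta\ge0$ by \eqref{eq:tangent}.

\subsection{Interpolation Lemma}

\begin{lem}\label{lem:interp}
If $\Ga\to0$ along a sequence of sources, then $\sup_K|F(K)-V(K)|\to0$.
\end{lem}

\begin{proof}
Let $K$ depend on $n$ arbitrarily, and fix $a\in(0,1)$. For $0\le t\le1-a$ and $0\le h\le a$, apply Lemma~\ref{lem:system} with $\beta=1-a-t$ and
\[
G_{t,h}[W]=(1-a-t)W+tK+h\Rv+(a-h)\emptyset.
\]
A fraction $t$ of the rows is now measured through the true channel, and the SE accounts only for a fraction $\beta$. Let $V(t,h)$ be the value of this system. At $t=1-a$ the potential is a constant. At $t=0$ we argue as for \eqref{eq:ends1}. This gives
\begin{equation}\label{eq:ends2}
|V(1-a,h)-F(K)|\le ac,\qquad|V(0,h)-V(K)|\le3ac.
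\end{equation}

Let $\nu$ be a minimizer at $(t,h)$. Put $W=W(\nu)$, $G=G_{t,h}[W]$, and
\[
e=\pr{\Lambda(G)}{\Rv}\in[0,c],\qquad r=\pr{\Lambda(G)}{K-W}-\pr{\nu}{K-W}\in[-2c,2c].
\]
For admissible $\e$ of either sign, both of the channels
\[
G_{t,h+\e}[W]=G+\e(\Rv-\emptyset),\qquad G_{t+\e,h+\e}[W]=G+\e(K-\emptyset)+\e(\Rv-W)
\]
are comparable with $G$. So in each of the two new systems, the image of $\nu$ is comparable with $\nu$. Lemma~\ref{lem:descent} and \eqref{eq:tangent} yield
\begin{align}
V(t,h+\e)-V(t,h)&\le F(G+\e(\Rv-\emptyset))-F(G)\le\e e,\label{eq:env1}\\
V(t+\e,h+\e)-V(t,h)&\le\e(e+r).\label{eq:env2}
\end{align}
These bounds hold at every point. Hence $V$ is $c$-Lipschitz in $h$ and locally Lipschitz on $[0,1-a]\times(0,a)$. At every interior point of differentiability, $\partial_hV=e$ and $\partial_tV=r$.

It remains to show that $r$ is small at most points. Let $\eta=(\Ga+1/n)^{1/2}$, and take $n$ so large that $\eta<a/2$. For $h<a/2$, the channel $G$ contains $\eta\emptyset$. By \eqref{eq:env1}, the quantity in \eqref{eq:delta} satisfies
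\[
0\le\delta\le\bar\delta(t,h):=\partial_hV(t,h)-\frac{V(t,h+\eta)-V(t,h)}{\eta}.
\]
Since $V$ is $c$-Lipschitz in $h$, we have $\int_0^{a/2}\bar\delta(t,h)\,dh\le c\eta$ for each $t$. So $\bar\delta\le\sqrt\eta$ outside a subset of $[0,1-a]\times[0,a/2]$ of measure at most $c\sqrt\eta$.

Because $\nu$ is a fixed point, it is exactly the state described in Lemma~\ref{lem:dec}. That lemma applies along every sequence of points of differentiability with $\bar\delta\le\sqrt\eta$. So $r\to0$ uniformly over those points. Therefore
\[
\int_0^{a/2}|V(1-a,h)-V(0,h)|\,dh\le\int_0^{a/2}\!\!\int_0^{1-a}|\partial_tV|\,dt\,dh\longrightarrow0.
\]
By \eqref{eq:ends2}, $\limsup_n|F(K)-V(K)|\le4ac$. Let $a\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:all}}

Lemma~\ref{lem:interp} assumes concentration for the joint problem. We obtain it by conditioning on a label, and then show that the label does not affect the value.

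Lemma~\ref{lem:label} provides labels with $\E\Ga^\xi\to0$ and $\E|\imath_K-\imath_K^\xi|\le2\log n$. Hence
\begin{equation}\label{eq:step1}
\sup_K\E|\imath_K/n-F^\xi(K)|\to0.
\end{equation}
Lemma~\ref{lem:interp} holds along every sequence, so its error is uniformly small over all sources with $\Ga$ small and $n$ large. The error is also bounded. It follows that
\begin{equation}\label{eq:step2}
\E\sup_K|F^\xi(K)-V^\xi(K)|\to0.
\end{equation}
For each product channel $W$, stability and \eqref{eq:step1} give $\E|F^\xi(W)-F(W)|\to0$. By (b) and (d), a finite net of product channels upgrades this to $\E\sup_W|F^\xi(W)-F(W)|\to0$. Also $\E\|\rho_p^\xi-\rho_p\|_1\le\E\|\hat\rho_p-\rho_p\|_1\to0$. Theorem~\ref{thm:lip} now gives
\begin{equation}\label{eq:step3}
\E\sup_K|V^\xi(K)-V(K)|\to0.
\end{equation}
Together, \eqref{eq:step1}--\eqref{eq:step3} prove Theorem~\ref{thm:main}.

For Corollary~\ref{cor:all}, take the label of Lemma~\ref{lem:label} for the class of product channels. Then $|F(K)-\E F^\xi(K)|\le2(\log n)/n$, and $\E\Gs^\xi\to0$ uniformly over sources. Apply Theorem~\ref{thm:main} to the conditioned sources, in the same way that Lemma~\ref{lem:interp} was applied in \eqref{eq:step2}.\qed

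\section{Proof of Lemma \ref{lem:dec}}\label{sec:dec}

Apply $G$ to all rows. Let $S$ be the set of rows on which the component $\eta\emptyset$ is chosen, so that $|S|/(n\eta)\to1$ in $L^1$. Let $\mc O$ consist of $D$ and all outputs, including $S$. Let $\mu^i$ be the posterior of $u^i$ given $\mc O$, with marginals $\mu_p^i$. For bounded $\phi$, exchangeability gives
\begin{equation}\label{eq:avg}
\E\,\frac1{n\eta}\sum_{i\in S}\phi(\mu^i)=\int\phi\,d\Lambda(G).
\end{equation}
The \emph{total correlation} of several variables is the divergence of their joint law from the product of their marginals. It cannot increase when the variables are processed separately. Let $\mc T$ be the total correlation of the rows $(u^i)_{i\in S}$ under the posterior given $\mc O$. By \eqref{eq:avg} and the chain rule,
\begin{equation}\label{eq:TC}
\E\mc T=n\eta\pr{\Lambda(G)}{\Rv}-H\big((u^i)_{i\in S}\mid\mc O\big)=n\eta\delta.
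\end{equation}
Let $\Lambda_p$ be the law of the $p$th marginal of $\mu\sim\Lambda(G)$.

\subsection{Step 1: Showing that the empirical law of the marginals concentrates.}

Fix $p$ and put $X_\phi=(n\eta)^{-1}\sum_{i\in S}\phi(\mu_p^i)$. The continuous functions $\phi$ with $\E|X_\phi-\E X_\phi|\to0$ form a linear space $\mc L$ that is closed in the supremum norm. We show that $\mc L$ contains every continuous function.

First let $\phi(\mu)=\mu(f):=\sum_b\mu(b)f(b)$. Then $X_\phi$ is the conditional expectation given $\mc O$ of $(n\eta)^{-1}\sum_{i\in S}f(u_{p,i})$. Since $S$ is independent of $u$, this sum is within $O(\Ga+(n\eta)^{-1/2})$ of $\rho_p(f)$ in $L^1$. So $\mc L$ contains the linear functions.

Next let $f:\Sigma\to[0,1]$, and let $B_f$ be the channel that outputs a Bernoulli$(f(b))$ bit on input $b$. Let $Z$ collect its outputs on $u_{p,i}$, $i\in S$. Adding $Z$ to the observations replaces $G$ by another channel $G'$. The mutual information between $u$ and $Z$ under the posterior is
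\[
Y=\E[\imath_{G'}-\imath_G\mid\mc O],\qquad\text{so that}\qquad\E|Y-\E Y|\le2n\Ga.
\]
The difference $\sum_{i\in S}I(\mu_p^i,B_f)-Y$ is the posterior total correlation of $Z$, which lies in $[0,\mc T]$. For $\phi=I(\cdot,B_f)$, we obtain from \eqref{eq:TC} that
\[
\E|X_\phi-\E X_\phi|\le2\delta+2\Ga/\eta\to0.
\]
The function $I(\mu,B_f)$ differs from $h_2(\mu(f))$ by a linear function, so $h_2(\mu(f))$ belongs to $\mc L$.

Take $f=\frac13+sg$ and differentiate $k\ge2$ times at $s=0$. The derivatives are uniform limits of finite differences, and
\[
h_2^{(k)}(\tfrac13)=-(k-2)!\,\big[(-1)^k3^{k-1}+(3/2)^{k-1}\big]\ne0.
\]
So $\mu(g)^k$ belongs to $\mc L$ for all $g$ and $k$. These functions span the polynomials, which are dense. We conclude that the difference between the empirical law of $(\mu_p^i)_{i\in S}$ and $\Lambda_p$ tends weakly to zero in probability.

\subsection{Step 2: Showing that the posterior of a row factorizes.}

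We may assume $|S|\ge P$, since this has probability tending to one. Draw distinct $i_1,\dots,i_P$ uniformly from $S$. Let $\mu'$ be the posterior of $(u_{1,i_1},\dots,u_{P,i_P})$ given $\mc O$ and these indices. We claim that $\mu'$ has the same law as $\mu^{i_1}$.

Let $\mc O'$ be $\mc O$ with the restrictions of the $\pi_p$ to $S$ deleted. The rows in $S$ are unobserved. So given $\mc O'$, those restrictions are independent uniform bijections onto the sets $\pi_p(S)$, and they are independent of $v$. Hence the posterior of $v$ given $\mc O$ depends only on $\mc O'$. Moreover, both $(\pi_p(i_1))_p$ and $(\pi_p(i_p))_p$ are conditionally uniform on $\prod_p\pi_p(S)$. This proves the claim.

Han's inequality~\cite[Theorem 17.6.1]{CT} states that the average entropy per variable of a uniformly chosen $k$-subset of a family of variables is nonincreasing in $k$. So the posterior total correlation of the rows $u^{i_1},\dots,u^{i_P}$ has conditional mean at most $P\mc T/|S|$. The same bound holds for the total correlation of $\mu'$. By \eqref{eq:TC} and Pinsker's inequality,
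\[
\|\mu'-\mu_1^{i_1}\otimes\dots\otimes\mu_P^{i_P}\|_1\to0\qquad\text{in probability.}
\]
By Step 1, the factors $\mu_p^{i_p}$ are asymptotically independent with laws $\Lambda_p$. Together with the claim and \eqref{eq:avg}, this shows that for every continuous $\phi$,
\begin{equation}\label{eq:factor}
\int\phi\,d\Lambda(G)-\int\phi(\mu_1\otimes\dots\otimes\mu_P)\prod_pd\Lambda_p(\mu_p)\longrightarrow0.
\end{equation}

\subsection{Step 3: Showing that $\nu_p$ is close to $\Lambda_p$.}

Total correlation is continuous and vanishes on product laws. By \eqref{eq:factor}, its mean under $\Lambda(G)$ tends to zero. This mean bounds the conditional information about $u_{p,1}$ in the outputs of the $W_q$ on $u_{q,1}$, $q\ne p$. By Pinsker's inequality, those outputs change the posterior of $u_{p,1}$ by $o(1)$ in $L^1$. So we may replace $\Lambda_p$ by $\nu_p$ in \eqref{eq:factor}. Finally, take $\phi=I(\cdot,K')$. The convergence is uniform in $K'$ by (d).\qed

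\section{Proof of Theorem \ref{thm:lin}}\label{sec:linear}

\subsection{Step 1: Bounding the effect of quantization.}

This step uses only $\E\|M_qx_q\|^2=O(n)$. Let $b=\sum_qA_qx_q$ and $b'=\sum_q\Pi_qv_q$, which are functions of $(x,D)$, and put $\zeta=b-b'$. Write $w=w'+w''$ with independent parts of variances $(1-\theta)\sigma_W^2$ and $\theta\sigma_W^2$. Then
\begin{align*}
I(x;b+w\mid D)&\le I(x;b'+w'\mid D)+I(x;\zeta+w''\mid D)\\
&\le I(x;b'+w\mid D)+\frac n2\log\frac1{1-\theta}+nI(\zeta_1;\zeta_1+w_1'').
\end{align*}
The second line uses that independent noise increases differential entropy, that entropy is subadditive, and that the rows are exchangeable. The same bound holds with $b$ and $b'$ exchanged.

We have $\E\zeta_1^2=O(1)$. Also $\alpha:=\Pr(|\zeta_1|>P\Delta)=O(\Delta^2)$, because this event requires clipping. Conditioning on whether it occurs gives
\[
I(\zeta_1;\zeta_1+w_1'')\le h_2(\alpha)+\frac{P^2\Delta^2}{2\theta\sigma_W^2}+\frac\alpha2\log\Big(1+\frac{\E\zeta_1^2}{\alpha\theta\sigma_W^2}\Big).
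\]
Take $\theta=\Delta/2$. Since $I(x;b'+w\mid D)=nF(K)$, we get $|\frac1nI(x;y\mid A,s^\lambda)-F(K)|\le\e(\Delta)$ with $\e(\Delta)\to0$. Corollary~\ref{cor:all} now gives the last assertion of the theorem.

\subsection{Step 2: Showing stability.}

Fix $\lambda$, $\Delta$, and a product channel $W$ with finitely many outputs and positive entries. In formula \eqref{eq:dens} of the appendix, $u'$ is now computed from $\omega$, $\pi$ and a sample $x'$ of the posterior given $s^\lambda$. Changing one dither affects one row. So, as in the proof of Lemma~\ref{lem:label}, $\imath_W$ is within $O(\sqrt n)$ in $L^1$ of $g(x,z)=\E[\imath_W\mid x,z]$.

The function $g$ is $O(\sqrt n)$-Lipschitz in the Euclidean norm. Indeed, the gradient of $\imath_W$ in $s^\lambda$ is $\sqrt\lambda$ times a difference of two averages of $x_p'$, which has norm $O(\sqrt n)$. Also, moving $x$ to $\tilde x$ changes on average at most $\sum_q\|M_q(x_q-\tilde x_q)\|_1/\Delta=O(\sqrt n\,\|x-\tilde x\|)$ symbols of $v$, and each changed symbol changes $\imath_W$ by $O(1)$.

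By the Gaussian Poincar\'e inequality, $z$ causes fluctuations of order $\sqrt n$. By the bounded differences inequality, the expected Hamming distance from $x$ to any set of probability at least $\frac12$ is $O(\sqrt n)$. The expected Euclidean distance is therefore $O(n^{1/4})$. Applying this to the sets where $\E_zg$ is at most and at least its median shows that $x$ causes fluctuations of order at most $n^{3/4}$. The same argument applies to the counts $n\hat\rho_q$. So the source is stable, and Theorem~\ref{thm:main} with Step 1 gives \eqref{eq:linMI}.

\subsection{Step 3: Identifying the mean square error.}

Let $W=W(\nu)$ for the chosen minimizer at $\lambda$, and let $Z$ be the output of $W$ on $v$. For $\lambda'\ge0$, let $F_{\lambda'}$ denote $F$ with side information $s^{\lambda'}$, and put
\[
J(\lambda')=\tfrac1nI(x;y,s^{\lambda'}\mid A),\qquad J_{\mathrm{loc}}(\lambda')=\tfrac1nI(x;Z,s^{\lambda'}\mid\omega).
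\]
One of $s^\lambda$ and $s^{\lambda'}$ is a degraded version of the other. So the image of $\nu$ under the SE at $\lambda'$ is comparable with $\nu$, and Lemma~\ref{lem:descent} gives $V_{\lambda'}-V_\lambda\le F_{\lambda'}(W)-F_\lambda(W)$. Adding $\frac1n[I(x;s^{\lambda'})-I(x;s^\lambda)]$ to both sides and using \eqref{eq:linMI},
\begin{equation}\label{eq:J}
J(\lambda')-J(\lambda)\le J_{\mathrm{loc}}(\lambda')-J_{\mathrm{loc}}(\lambda)+2\e(\Delta)+o(1).
\end{equation}
The I-MMSE identity~\cite{GSV} states that the derivative of mutual information in the signal-to-noise ratio of a Gaussian observation is half the minimum mean square error. Hence $J$ and $J_{\mathrm{loc}}$ are concave, and $J'=m/2$. Also $J_{\mathrm{loc}}'(\lambda)=m_{\mathrm{loc}}(\lambda)/2$, because the blocks are independent. The right side of \eqref{eq:J} is therefore at most $(\lambda'-\lambda)m_{\mathrm{loc}}(\lambda)/2+2\e(\Delta)+o(1)$, and the left side is at least $(\lambda'-\lambda)m(\lambda')/2$. Taking $\lambda'=\lambda\pm\eta$ proves \eqref{eq:linMSE}.\qed

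\appendix
\section{Concentration Lemmas}

Let $\mc C$ be either the class of all channels on $\Sigma^P$ or the class of product channels. Let $\Gamma$ be $\Ga$ or $\Gs$ accordingly. For a channel with finitely many outputs and positive entries, Bayes' rule gives
\begin{equation}\label{eq:dens}
\imath_K=-\log\E'\prod_{i=1}^n\frac{K(y_i\mid u'^{\,i})}{K(y_i\mid u^i)},
\end{equation}
where $\E'$ averages over a fresh sample $v'$ of $v$ given $\Theta$, and $u'_{p,i}=v'_{p,\pi_p(i)}$. If the entries of $K$ are at least $\kappa$, then altering one row of $u$, $u'$ and $y$ changes \eqref{eq:dens} by at most $2\log(1/\kappa)$.

\begin{applem}\label{lem:net}
For every $\e>0$ there is a finite set $\mc C_\e\subset\mc C$ of channels, each with finitely many outputs and positive entries, such that the following holds. For every $K\in\mc C$ there are $K'\in\mc C_\e$ and a coupling of their outputs with $\E|\imath_K-\imath_{K'}|\le\e n+2$ for every source.
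\end{applem}

\begin{proof}
Replace the output of $K$ by the cell containing its normalized likelihood vector in a fine partition of the simplex. Then, with small probability, replace that cell by a uniformly random one. For a product channel, do this in each factor. By uniform continuity, we obtain $K^\circ\preceq K$ with $\|K-K^\circ\|\le\e/2$, with $k$ outputs and entries at least $\kappa$. Here $k$ and $\kappa>0$ depend only on $\e$, $P$ and $|\Sigma|$.

The difference $X=\imath_K-\imath_{K^\circ}$ has mean at most $\e n/2$ and satisfies $\E e^{-X}\le1$. So its negative part has mean at most $1$, and $\E|X|\le\e n/2+2$.

If the entries of two channels with these $k$ and $\kappa$ differ by at most $\e'$, their outputs can be coupled to differ with probability at most $k\e'$ on each row. By \eqref{eq:dens}, their information densities then differ by $O_{k,\kappa}(\e'n)$ in $L^1$. A sufficiently fine finite net of such channels completes the proof.
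\end{proof}

\begin{applem}\label{lem:label}
There is a sequence $\gamma_n\to0$, depending only on $P$ and $|\Sigma|$, such that every source of length $n$ has a label with $\E\Gamma^\xi\le\gamma_n$. The label is defined from the $\hat\rho_p$ and the channels in $\mc C$. Moreover, $\E|\imath_K-\imath_K^\xi|\le2\log n$ for every label and every channel $K$.
\end{applem}

\begin{proof}
A label is a function of $(D,u)$, so $\imath_K^\xi-\imath_K=\log\Pr(\xi\mid D)-\log\Pr(\xi\mid D,y)$. The $L^1$ norm of this difference is at most $2H(\xi)\le2\log n$. Conditioning on $\xi$ leaves the permutations uniform and independent of the source.

Fix $\e$. For $K\in\mc C_\e$, let $f_K(\Theta,v)=\E[\imath_K\mid\Theta,v]/n$, which is bounded by a constant depending on $\e$. Given $(\Theta,v)$, the density $\imath_K$ is a function of the permutations and of $n$ independent variables that drive the channel. Changing one of these variables, or composing one permutation with a transposition, alters at most two rows. The martingale that exposes the variables and the values $\pi_p(i)$ one at a time therefore has bounded increments. Hence $\E|\imath_K-nf_K|=O_\e(\sqrt n)$.

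Let $\xi$ record the numbers $f_K$, $K\in\mc C_\e$, and the coordinates of the $\hat\rho_p$, all rounded to multiples of $\e$. It takes $O_\e(1)$ values. Applying Lemma~\ref{lem:net} to the conditioned source gives
\[
\Gamma^\xi\le O(\e)+\frac4n+\frac2n\sum_{K\in\mc C_\e}\E\big[\,|\imath_K^\xi-\imath_K|+|\imath_K-nf_K|\ \big|\ \xi\,\big].
\]
Thus $\E\Gamma^\xi\le O(\e)+O_\e(n^{-1/2})$, uniformly over sources. Let $\e=\e_n$ tend to zero so slowly that the second term vanishes and $\xi$ has at most $n$ values. For the finitely many small $n$ where this is not possible, use a constant label.
\end{proof}

\end{document}
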